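# The Cost of Exact Copositive Prices for Electric Vehicle Charging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Copositive duality attaches prices to the binary decision of where an electric vehicle (EV) plugs in. The resulting mechanism has been shown to be revenue-adequate, and individually rational if there is no duality gap. We ask what it costs the operator to close that gap. Already with four EVs, every exact dual solution makes the operator lose money. We then determine the worst-case loss under the operator's best choice of exact dual solution of the reduced problem, in which the power profile is fixed. For $J$ chargers and $K$ occupancy peaks, it is $\exp\sqrt{\ln J\ln K}$ times the total value served, up to factors polynomial in $K$ and $\ln J$. The relative subsidy is therefore unbounded even with two peaks, but for fixed $K$ it grows more slowly than any power of $J$. The upper bound rests on a relocation argument, and the lower bound on lines in finite planes.

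*Keywords:* electric vehicle charging, copositive programming, revenue adequacy

## 1. Introduction

A charging spot, or EV supply equipment (EVSE), cannot be shared, so allocating spots is a mixed-integer linear program (MILP). Jiang et al. (2026) price this MILP through the copositive program (COP) that is dual to its completely positive reformulation. They call the mechanism copositive marginal pricing (CMP), and its variant with a fixed power profile CMP-R. Their revenue adequacy theorem holds for every feasible solution of their dual. Their individual rationality theorem assumes strong duality.

These two guarantees are in tension. Their dual sets one multiplier to zero, namely that of the constant entry of the lifted matrix, and this is what makes the prices nonnegative. Freeing the multiplier removes the duality gap but allows negative prices. How much must an operator be prepared to lose in order to post exact prices?

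We first show that a loss can be unavoidable. In a simple family of stations, every nearly exact dual solution pays each parked EV almost its full valuation in every time slot. Our main result gives the worst-case ratio $\mathcal R(J,K)$ between the least subsidy under CMP-R and the value served:

$$\mathcal R(J,K)=\exp\Big((1+o(1))\sqrt{\ln J\,\ln K}\Big)\qquad\text{as }\ \ln J/\ln K\to\infty .$$

**Related Work:** The question touches (i) copositive pricing and (ii) subsidies and exact penalties.

**Copositive pricing:** The reformulation is due to Burer (2009), and its use for pricing to Guo, Bodur and Taylor (2026). For bounded problems, the dual with all its multipliers has no gap (Brown et al., 2024; Cifuentes et al., 2024). The closest work to ours is Cifuentes et al. (2024). They show that the dual optimum may be unattained and that the multipliers of squared constraints can be raised freely, and they search numerically for small ones. We determine how small these multipliers can be made in the worst case. Ghosh et al. (2026) and Guo, Henderson et al. (2026) use a different payment rule, based on the derivative of the dual objective. Our deficit statements concern the CMP rule.

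**Subsidies and exact penalties:** With linear prices, the least uplift equals the Lagrangian duality gap (Gribik et al., 2007). For the assignment problem below, this is at most $1/(e-1)$ times the value served, by the rounding of Fleischer et al. (2011). Exact copositive prices admit no constant bound. General exact-penalty results put a weight of the order of the objective's range on every constraint (Gusmeroli and Wiegele, 2022), which here gives a ratio of order $JK$. Our proofs borrow the concave penalty of Raghavachari (1969) and the decomposition of Dulmage and Mendelsohn (1958). They also use a layer-counting argument of the kind found in max-min allocation (Poláček and Svensson, 2012).

Section 2 recalls the model and Section 3 defines the subsidy. Section 4 gives the results. The longer proofs are in the appendices.

## Notation

| Symbol | Meaning |
|---|---|
| $i,\ j,\ t$ | EV, EVSE and time slot; there are $J$ EVSEs and $T$ slots |
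| $r=(j,t)$ | A *cell*: one EVSE in one slot |
| $v_i,\ e_i>0$ | Valuation and energy request of EV $i$ |
| $s_i(t)$ | Indicator of the stay of EV $i$, an interval of slots |
| $\pi(t)>0$ | Energy price |
| $p_r,\ G_r$ | Energy delivered and capacity in cell $r$ |
| $x_{ij}$ | Binary variable placing EV $i$ on EVSE $j$ |
| $v(x),\ m_i(x),\ n_r(x)$ | $\sum_{i,j}v_ix_{ij},\quad \sum_jx_{ij},\quad \sum_is_i(t)x_{ij}$ |

An instance *has $K$ peaks* if there are at most $K$ slots, called peaks, such that every stay contains one and any two overlapping stays share one. It suffices to take one slot each time an arrival is followed by a departure. Throughout, $K\ge2$ and $\Phi=\exp\sqrt{\ln J\ln K}$.

## 2. Problem Formulation

### 2.1. The MILP and its reduction

With slacks $\phi,\psi,\zeta,\xi$, the problem of Jiang et al. (2026) is

$$
\begin{aligned}
\max\quad & v(x)-\sum_{j,t}\pi(t)p_{(j,t)}\\
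\text{s.t.}\quad & e_ix_{ij}-\sum_ts_i(t)p_{(j,t)}+\phi_{ij}=0,\qquad n_r(x)+\psi_r=1,\\
& p_r+\zeta_r=G_r,\qquad m_i(x)+\xi_i=1,
\end{aligned}\tag{1}
$$

where all variables are nonnegative and $x$ is binary. Fix an optimal solution $(x^*,p^*)$. Let $V=v(x^*)$, and let $\mathcal O$ be the set of cells that $x^*$ occupies. The *reduced problem* fixes $p=p^*$ and drops the capacity constraints and the constant energy cost.

The *list* of EV $i$ is $\mathcal J_i=\{j:\sum_ts_i(t)p^*_{(j,t)}\ge e_i\}$. A *profile* places each EV on at most one EVSE of its list. An *assignment* is a profile with all $n_r\le1$. Thus $V$ is the largest value of an assignment. The instance is *regular* if all assignments of value $V$ serve the same set of EVs. This holds for almost all valuations.

### 2.2. The copositive dual

Write either problem as maximizing $f^\top z$ subject to $h_k^\top z=b_k$, $z\ge0$ and $x$ binary, with optimal value OPT. Its COP minimizes $U=\theta+\sum_k(\lambda_kb_k+\Lambda_kb_k^2)$ subject to

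$$\theta-f^\top z+\sum_k\big[\lambda_kh_k^\top z+\Lambda_k(h_k^\top z)^2\big]+\sum_{i,j}\delta_{ij}(x_{ij}-x_{ij}^2)\ge0\quad\forall z\ge0.\tag{2}$$

This says that the matrix of the quadratic, whose corner entry is $\theta$, is copositive. Jiang et al. (2026) use the case $\theta=0$. We leave $\theta$ free, so our lower bounds also cover their dual and its semidefinite restriction.

The *gap* of a feasible solution is $\gamma=U-\mathrm{OPT}\ge0$, and the solution is *exact* if $\gamma=0$. In terms of the residuals $\eta_k=h_k^\top z-b_k$, condition (2) reads

$$\mathrm{OPT}+\gamma-f^\top z+\sum_k\big[(\lambda_k+2b_k\Lambda_k)\eta_k+\Lambda_k\eta_k^2\big]+\sum_{i,j}\delta_{ij}(x_{ij}-x_{ij}^2)\ge0\quad\forall z\ge0.\tag{3}$$

Sending one slack to infinity shows that every $\Lambda_k\ge0$.

## 3. The Pricing Mechanism and Its Subsidy

Let $(\lambda_r,\Lambda_r)$ be the occupancy multipliers and $(\hat\lambda_r,\hat\Lambda_r)$ the capacity multipliers. Put

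$$\alpha_r=\lambda_r+\Lambda_r,\qquad \beta_r=\lambda_r+3\Lambda_r,\qquad \kappa_r=(\hat\lambda_r+G_r\hat\Lambda_r)p^*_r .$$

Under CMP, an EV pays for its energy, plus $\alpha_r+\kappa_r$ for each cell assigned to it. If it deviates to another EVSE, $\beta_r$ replaces $\alpha_r$. CMP-R uses the reduced COP and has $\kappa_r=0$. Vacant cells receive no energy at an optimum, so the energy payments cover the energy bill exactly.

**Definition 1 (Subsidy).** The *deficit* of a dual solution is $D=-\sum_{r\in\mathcal O}(\alpha_r+\kappa_r)$. The *subsidy* $D^*$ is the infimum of $\max(D,0)$ over the exact solutions of the reduced COP. The ratio $\mathcal R(J,K)$ is the supremum of $D^*/V$ over regular instances with $V>0$, at most $J$ EVSEs and $K$ peaks.

Our lower bounds hold for both CMP and CMP-R. The upper bounds concern CMP-R, whose deficit comes from station access alone.

## 4. Main Results

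### 4.1. Unavoidable Deficits

If double-booking a cell is valuable, then $\beta_r$ must be large. If vacating the cell is also cheap, the quadratic shape of (3) forces $\alpha_r$ to be negative.

**Lemma 1.** *Consider a feasible solution of either COP, with gap $\gamma$, and a set $R$ of cells.*

*(a) If a profile $x$ has $n_r\le2$ on $R$ and $n_r\le1$ elsewhere, then $\sum_{r\in R}\beta_r\ge v(x)-V-\gamma$.*

*(b) If an assignment $x$ leaves $R$ vacant, then for every $a\in(0,1]$,*

$$\sum_{r\in R}(\alpha_r+\kappa_r)\le\frac{2\,(V-v(x)+\gamma)}{a(1+a)}-\frac{1-a}{1+a}\sum_{r\in R}\beta_r .$$

**Theorem 1 (Deficit in every cell).** *Let $k\ge1$, $T\ge2$ and $0<\epsilon<1/16$. There is a regular instance with $k+T+1$ EVs, valuations at most $1$, $V=k+T$ and $|\mathcal O|=(k+1)T$ with the following property. Every feasible solution of either COP with $\gamma\le1-\epsilon$ satisfies*

$$\alpha_r+\kappa_r\le-1+4\sqrt{\epsilon+\gamma}\qquad\forall r\in\mathcal O .$$

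*Proof.* EVSEs $1,\dots,k$ have capacity 1 in every slot. For $t=1,\dots,T$, EVSE $k+t$ has capacity 1 in slot $t$ and 0 otherwise. The energy price is a constant $\pi<\epsilon/T$. The EVs are as follows.

| EV | Value | Energy | Stay |
|---|---|---|---|
| $A_1,\dots,A_k$ | $1$ | $T$ | $[1,T]$ |
| $B_t$, for $t=1,\dots,T$ | $1$ | $1$ | $\{t\}$ |
| $X$ | $1-\epsilon$ | $1$ | $[1,T]$ |

Serving all the $A$'s fills EVSEs $1,\dots,k$. Serving all the $B$'s then puts $B_t$ on $k+t$ and leaves no room for $X$. Since $X$ has the smallest value, both before and after energy costs, every optimum rejects exactly $X$. Hence $p^*=G$ and the instance is regular.

Each $r\in\mathcal O$ is the only double-booked cell of some profile that serves everybody. For $r=(k+t,t)$, add $X$ on $k+t$. For $r=(j,t)$ with $j\le k$, first move $B_t$ to $j$ and then do the same. Lemma 1(a) gives $\beta_r\ge1-\epsilon-\gamma$.

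Each $r\in\mathcal O$ is also vacant in an assignment of value $V-\epsilon$. Reject the EV on $j\le k$, move some $B_{t'}$ with $t'\ne t$ there, and put $X$ on $k+t'$. This vacates $(j,t)$. Moving $B_t$ to $j$ as well vacates $(k+t,t)$.

Lemma 1(b) with $R=\{r\}$ and $a=\sqrt{\epsilon+\gamma}$ now gives $\alpha_r+\kappa_r\le\frac{2a}{1+a}-(1-a)^2\le-1+4a$. ∎

In particular, every revenue-adequate dual solution has gap at least $1/16-\epsilon$. Feasible solutions with $\theta=0$ are revenue-adequate (Jiang et al., 2026, Theorem 1). So strong duality fails for that dual, already with four EVs.

### 4.2. The Worst-Case Subsidy

Let $t_i$ be the first peak in the stay of EV $i$. Numbers $c_r\ge0$ are *insertion costs* if the following holds. Whenever an assignment $x$ does not serve $i$ and $j\in\mathcal J_i$, some assignment $x'$ has

$$v(x')\ge v(x)+v_i-c_{(j,t_i)}$$

and serves no EV other than $i$ and those served by $x$.

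**Lemma 2.** *Suppose the instance is regular and $c$ are insertion costs. Any $\Lambda_r>c_r$, together with $\lambda_r=-2\Lambda_r$, extend to an exact solution of the reduced COP. Hence $D^*\le\sum_{r\in\mathcal O}c_r$.*

**Theorem 2 (Upper bound).** *For a regular instance with $K$ peaks, the reduced COP has exact solutions, and*

$$D^*\le\min\Big\{\,4K^2\,\Phi\,V,\quad |\mathcal O|\max_iv_i,\quad \tbinom{T+2}{3}V\,\Big\}.$$

The first bound is the main one. Theorem 1 shows that the constant in the second cannot be improved.

These prices can be made individually rational at an extra cost of at most $V$. For each served EV, raise $\Lambda_r$ in one of its cells by its energy bill. A served EV then pays at most zero on its own EVSE and at least zero elsewhere. By Lemma 1(a), an unserved EV would pay at least its valuation on any EVSE of its list.

**Theorem 3 (Lower bound).** *There is an absolute constant $C$ such that, for all $K\ge2$ and $J\ge K^C$, some regular instance with at most $J$ EVSEs and $K$ peaks has the following property. For every optimal solution of (1), every feasible solution of either COP with $\gamma\le1$ has*

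$$D\ \ge\ \Big(\frac{\Phi}{K^C\ln^2J}-5\Big)V .$$

Theorems 2 and 3 together give our main result.

**Corollary 1.** *For $J\ge K^C$,*

$$\frac{\Phi}{K^C\ln^2J}-5\ \le\ \mathcal R(J,K)\ \le\ 4K^2\Phi .$$

*In particular, $\ln\mathcal R(J,K)\sim\sqrt{\ln J\ln K}$ as $\ln J/\ln K\to\infty$.*

The two proofs show where the rate comes from. Inserting an EV starts a chain of evictions, and each level of the chain can multiply its cost. But valuable EVs must have many alternatives, so a deep chain needs a large station. A cost of $K^L$ times the average value per EVSE, at many EVSEs, requires about $K^{L^2}$ EVSEs, and that many suffice.

## 5. Conclusion

Exactness and revenue adequacy of copositive charging prices are incompatible in general. We have determined the worst-case cost of exactness, including the constant in the exponent.

The instances of Theorem 3 use a fine time grid and widely varying energy requests. As a function of $T$ alone, the worst-case ratio lies between $T$ (Theorem 1, with $k\to\infty$ and $\epsilon\to0$) and $\binom{T+2}{3}$. Its exact order in $T$ remains open.

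## Appendix A. Helping Lemmas and the Upper Bound

### Proof of Lemma 1

We evaluate (3) at suitable points. Every slack not mentioned is chosen to make its residual zero.

(a) Take $x$, $p=p^*$, and $\psi_r=2-n_r(x)$ on $R$. Each $r\in R$ has occupancy residual 1 and contributes $\beta_r$. Also $\mathrm{OPT}-f^\top z=V-v(x)$.

(b) Take $x$, $p=p^*$, and $\psi_r=1-a$ on $R$. Each $r\in R$ contributes

$$-a(\lambda_r+2\Lambda_r)+a^2\Lambda_r=-\tfrac{a(1+a)}2\alpha_r-\tfrac{a(1-a)}2\beta_r .$$

For each $r\in R$ with $\kappa_r>0$, also set $p_r=0$ and $\zeta_r=G_r-p_r^*$. The energy slacks remain nonnegative because $r$ is vacant, and $f^\top z$ does not decrease. The capacity residual is $-p_r^*$, and it contributes $-\kappa_r-\hat\Lambda_rp_r^*(G_r-p_r^*)\le-\kappa_r$. Therefore

$$\sum_{r\in R}\Big(\max(\kappa_r,0)+\tfrac{a(1+a)}2\alpha_r+\tfrac{a(1-a)}2\beta_r\Big)\le V-v(x)+\gamma .$$

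The claim follows from $\max(\kappa_r,0)\ge\frac{a(1+a)}2\kappa_r$. ∎

### Proof of Lemma 2

Let $S$ be the set served by $x^*$, and let $\Pi(x)=\sum_r\Lambda_r(n_r(x)-1)_+^2$. We first show that

$$v(x)-\Pi(x)<V\quad\text{for every profile $x$ whose served set is not $S$.}\tag{4}$$

For assignments, this is regularity. For any other profile, scan each EVSE in order of arrival and remove every EV that overlaps one already kept. A removed EV $i$ meets such a kept EV at its own first peak $t_i$. So at most $(n_{(j,t)}-1)_+$ EVs with $t_i=t$ are removed from $j$. Reinserting the removed EVs one at a time gives

$$V\ge v(x)-\sum_rc_r(n_r-1)_+>v(x)-\Pi(x).$$

Now let $u=(x,\phi,\xi)\ge0$ be real, and put $\eta_i=m_i+\xi_i-1$. Define

$$
\begin{aligned}
F&=V-v(x)+\Pi(x)+\sum_{i\in S}v_i\eta_i\ =\ \Pi(x)+\sum_{i\in S}v_i\xi_i-\sum_{i\notin S}v_im_i,\\
g&=\sum_{i,j}x_{ij}(1-x_{ij})+\sum_{i\in S}(\eta_i+2\eta_i^2),\\
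q&=\sum_i\eta_i^2+\sum_{i,j}\Big(e_ix_{ij}+\phi_{ij}-\sum_ts_i(t)p^*_{(j,t)}\Big)^2 .
\end{aligned}
$$

For $\psi_r\ge0$ we have $(n_r+\psi_r-1)^2\ge(n_r-1)_+^2$. It therefore suffices to find $A$ and $M$ with $F+Ag+Mq\ge0$ for all $u\ge0$. This yields (3) with $\gamma=0$ and the prescribed occupancy multipliers.

Let $\mathcal N$ be the set of $u\ge0$ with $\xi_i<1/2$ for all $i\in S$ and $m_i<1/2$ for all $i\notin S$. Note that $\sum_jx_{ij}(1-x_{ij})\ge m_i(1-m_i)$. So on $\mathcal N$, an EV $i\notin S$ contributes at least $m_i/2$ to $g$. An EV $i\in S$ contributes at least

$$m_i(1-m_i)+\eta_i+2\eta_i^2=\xi_i-(\eta_i-\xi_i)^2+2\eta_i^2\ge\xi_i-2\xi_i^2\ge0 .$$

Thus $F+Ag\ge0$ on $\mathcal N$ whenever $A\ge2\max_iv_i$.

The complement $\mathcal N^c$ in the orthant is closed. We also have $\|u\|^2\le\text{const}\cdot(1+q)$, so the sublevel sets of $q$ are compact. On $\mathcal N^c\cap\{q=0\}$ we have $g\ge0$. Equality holds only at profiles whose served set is not $S$, and there $F>0$ by (4).

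By compactness, we can fix a large $A$ such that $F+Ag>0$ on $\mathcal N^c\cap\{q=0\}$. The same then holds on $\mathcal N^c\cap\{q\le\varepsilon\}$ for some $\varepsilon>0$. Finally, $|F+Ag|\le B(1+q)$ for some constant $B$, so $M=B(1+1/\varepsilon)$ works. ∎

### Proof of Theorem 2

By Lemma 2, it suffices to exhibit insertion costs. We treat the first bound in three steps.

*Step 1: a scale for each EVSE.* For $\tau>0$, make $\lfloor v_i/\tau\rfloor$ copies of each EV $i$, join them to $\mathcal J_i$, and fix a maximum matching. Let $Z_\tau$ be the set of EVSEs reachable by alternating paths from unmatched copies. Every neighbor of a reachable copy lies in $Z_\tau$, and every EVSE in $Z_\tau$ is matched to a reachable copy.

Consequently, if $\mathcal J_i\not\subseteq Z_\tau$, all copies of $i$ are matched outside $Z_\tau$. Their partners form a set $P_i\subseteq\mathcal J_i\setminus Z_\tau$ of size $\lfloor v_i/\tau\rfloor$. These sets are pairwise disjoint.

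Ignore EVSEs that are on no list. Every other EVSE $j$ lies in $Z_\tau$ for small $\tau$ but not for large $\tau$. Let $\tau_j$ be the largest $\tau\in2^{\mathbb Z}$ with $j\in Z_\tau$. We claim that

$$\sum_j\tau_j\le V.\tag{5}$$

Charge $j$ to the EV $i$ whose copy is matched to $j$ at scale $\tau_j$. Then $\mathcal J_i\subseteq Z_{\tau_j}$, so $\tau_j=\min_{j'\in\mathcal J_i}\tau_{j'}$. All EVSEs charged to $i$ thus have the same scale $\tau$, and there are at most $v_i/\tau$ of them. Placing each charged EV alone on one of its EVSEs gives an assignment of value at least $\sum_j\tau_j$. This proves (5).

*Step 2: a tree of evictions.* Let $x$ be an assignment that does not serve $i_0$, let $j_0\in\mathcal J_{i_0}$, and take $\tau=2\tau_{j_0}$. Since $j_0\notin Z_\tau$, the set $P_{i_0}$ is defined.

Call the EVs that $x$ places on $P_i$ the children of $i$. Each child lists an EVSE outside $Z_\tau$, so it has its own set $P$. Every EV has at most one parent, and $i_0$ has none. Hence $i_0$ and its descendants form a finite tree. On this tree define

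$$d(i)=\min\Big\{v_i,\ \min_{j\in P_i}\ \sum_{l\text{ on }j,\ l\text{ overlaps }i}d(l)\Big\}.$$

Starting from $i_0$, follow the minimizers. Either reject the current EV, or place it on the minimizing EVSE and evict the EVs it overlaps. Each EVSE receives at most one newcomer. The result is therefore an assignment, of value $v(x)+v_{i_0}-d(i_0)$.

*Step 3: counting layers.* Let $k_i$ be the number of peaks in the stay of $i$. Let $B_\ell$ be the set of EVs in the tree with $d(i)>2\tau K^{\ell/2}\sqrt{k_i}$. For $i\in B_\ell$, the inequality $v_i\ge d(i)$ gives $|P_i|\ge\lfloor2K^{\ell/2}\rfloor>K^{\ell/2}$.

The EVs on one EVSE that overlap $i$ have disjoint sets of peaks, and each contains a peak of $i$. So there are at most $k_i$ of them, and $\sum_lk_l\le K$. By Cauchy–Schwarz, $\sum_l\sqrt{k_l}\le\sqrt{k_iK}$.

It follows that for $\ell\ge1$ and $i\in B_\ell$, every EVSE in $P_i$ holds a member of $B_{\ell-1}$. Otherwise we would have $d(i)\le2\tau K^{(\ell-1)/2}\sqrt{k_iK}$. Since the sets $P_i$ are disjoint, $|B_{\ell-1}|\ge K^{\ell/2}|B_\ell|$ and $J\ge2|B_0|$.

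Thus $B_\ell\ne\emptyset$ forces $J>K^{\ell(\ell+1)/4}$, which is false for $\ell=\lceil2\sqrt{\ln J/\ln K}\rceil$. For this $\ell$,

$$d(i_0)\le2\tau K^{\ell/2}\sqrt K\le2\tau K\Phi=4K\Phi\,\tau_{j_0}.$$

So we obtain insertion costs by setting $c_{(j,t)}=4K\Phi\tau_j$ at peaks and $0$ elsewhere. By (5), they sum to at most $4K^2\Phi V$.

*The other two bounds.* Taking $x'=x$ shows that $c_r=\max_iv_i$ are insertion costs. This gives the second bound.

For the third, consider the sets of EVs that can be placed on distinct EVSEs of their lists. They form a matroid. Let $u_1\ge u_2\ge\cdots$ be the valuations in a maximum-value basis, padded with zeros, so that $\sum_ku_k\le V$. Every independent set of size $k$ contains an EV worth at most $u_k$ (Gale, 1968).

For an interval $\omega$ of slots, rank the EVSEs by decreasing $\sum_{t\in\omega}p^*_{(j,t)}$, and let $k_\omega(j)$ be the rank of $j$. An EV with stay $\omega$ that lists $j$ also lists the first $k=k_\omega(j)$ EVSEs. In any assignment, one of these holds no EV worth more than $u_k$. Inserting the EV there costs at most $|\omega|u_k$.

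Let $c_{(j,t)}$ be the sum of $|\omega|u_{k_\omega(j)}$ over the intervals $\omega$ whose first peak is $t$. These are insertion costs, with total at most $V\sum_\omega|\omega|=\binom{T+2}3V$. ∎

## Appendix B. Proof of Theorem 3

Fix $L\ge4$. Steps 1–3 build a station with $K$ *periods* and freely prescribed lists. A *long* EV stays for all periods, and a *short* EV for one. Step 4 turns this station into an instance of (1). All implied constants are absolute.

### Step 1: the public EVSEs

Let $q_\ell$ be the least prime that is at least $K^\ell$, so $q_\ell\le2K^\ell$. Put

$$Q=q_L^4,\qquad Y_0=\mathbb Z_Q,\qquad Y_\ell=\mathbb F_{q_\ell}^2\quad(1\le\ell\le L),\qquad Y=Y_0\times\dots\times Y_L,\qquad N=|Y|.$$

Each $y\in Y$ is a *public* EVSE. It has a long *resident* EV of value 1 that lists only $y$.

For $u\in Y_\ell$ with $\ell\ge1$, let $\mathrm{St}(u)$ be the union of the $K$ lines through $u$ with slopes $1,\dots,K$. Note that $u'\in\mathrm{St}(u)$ if and only if $u\in\mathrm{St}(u')$. An *$\ell$-line* is a subset of $Y$ in which coordinate $\ell$ ranges over a line and the other coordinates $y_m$ are fixed.

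For each level $\ell=1,\dots,L$, create the following *mobile* EVs, each of value $K^{\ell-1}$:

- for each $\ell$-line of slope $t\in\{1,\dots,K\}$, one short EV in period $t$;
- for each vertical $\ell$-line, $K$ long EVs.

Each mobile EV lists the points of its $\ell$-line. Level $\ell$ has total value $2K^\ell N/q_\ell\le2N$.

Given a *scenario* $w\in Y$, a long EV of level $\ell$ is *active* if $y_m=w_m$ for all $m<\ell$. A short EV of level $\ell$ is active if it meets this condition and two more:

- its line in $Y_\ell$ contains $w_\ell$;
- either $\ell=L$, or $w_{\ell+1}\notin\mathrm{St}(y_{\ell+1})$.

Let $\mathcal A(w)$ consist of the residents and the active EVs. We assign members of $\mathcal A(w)$ to the public EVSEs as follows. For $y\ne w$, let $\ell$ be the first index with $y_\ell\neq w_\ell$.

| Case | Occupants of $y$ | Value |
|---|---|---|
| $\ell=0$ | The resident | $1$ |
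| $\ell\ge1$, $y_\ell\in\mathrm{St}(w_\ell)$ | A long EV of level $\ell$ listing $y$ | $K^{\ell-1}$ |
| $\ell\ge1$, $y_\ell\notin\mathrm{St}(w_\ell)$ | The $K$ short EVs of level $\ell-1$ listing $y$ (the resident if $\ell=1$) | $K^{\ell-1}$ |
| $y=w$ | The $K$ short EVs of level $L$ listing $w$ | $K^L$ |

All mobile EVs used here are active. There are enough long EVs, because a vertical line meets $\mathrm{St}(w_\ell)$ in at most $K$ points. A short EV of level $m$ is used only at the point of its $m$-line with $y_m=w_m$, so it is used at most once. The long EVs of level $L$ that list $w$ are not used, since their line meets $\mathrm{St}(w_L)$ only in $w_L$.

This assignment is optimal for $\mathcal A(w)$ on the public EVSEs, because each EVSE receives the largest value it can hold. For $\ell=0$, no active EV lists $y$. For $\ell\ge1$, the active EVs listing $y$ have level at most $\ell$, so each long one is worth at most $K^{\ell-1}$. Among the short EVs listing $y$:

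- none of level $m\le\ell-2$ is active, since $y_{m+1}=w_{m+1}$;
- if $y_\ell\in\mathrm{St}(w_\ell)$, none of level $\ell-1$ and at most one of level $\ell$ is active;
- if $y_\ell\notin\mathrm{St}(w_\ell)$, none of level $\ell$ is active.

So the active short EVs listing $y$ are together worth at most $K^{\ell-1}$. At $y=w$, the only active short EVs are the $K$ of level $L$, and every long EV is worth at most $K^{L-1}$.

Let $H$ be the value of the members of $\mathcal A(w)$ that this assignment leaves out. It is a positive integer, and by translation symmetry it does not depend on $w$. Serving only the residents is feasible, and all active EVs have $y_0=w_0$. Hence $H\le2LN/Q$.

### Step 2: splitters

Suppose we are given $n$ *target* EVSEs with positive integer weights of total $W$. A *splitter* consists of new EVs and at most $4n$ new EVSEs, one of which is its *entry*. Its EVs have total value at most $(2\lceil\log_2n\rceil+1)W$, and only its long EVs list targets. It has three properties.

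1. It can be *idle*: all its EVs are served on its own EVSEs.
2. It can be *fired*: all its EVs are served, none is on the entry, and one is on each target.
3. If a long EV from outside occupies the entry, the splitter's unserved EVs are worth at least the total weight of the targets holding none of its EVs.

For $n=1$, take a new entry and one long EV of value $W$ that lists the entry and the target.

For $n>1$, divide the targets as evenly as possible. Build splitters for the two parts, with entries $j_1,j_2$ and total weights $W_1,W_2$. Add a new entry $j_0$ and two EVSEs $j_1',j_2'$. For $t=1,2$, create a long EV listing $\{j_t',j_t\}$, and then a short EV in period $t$ listing $\{j_0,j_t'\}$. Both have value $W_t$.

Each EV takes its first option when the splitter is idle, and its second when it is fired. For property 3, suppose $j_0$ is blocked. For each $t$, either one of the two EVs of value $W_t$ is unserved, or the long one is on $j_t$ and induction applies.

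### Step 3: selecting a scenario

A mobile EV $i$ is active exactly when $w_m\in E_{im}$ for all $m=0,\dots,L$. Here $E_{im}\subseteq Y_m$ is a point, a line with slope in $\{1,\dots,K\}$, the complement of some $\mathrm{St}(u)$, or all of $Y_m$. Let $\mathcal E_m$ be the family of distinct sets $E_{im}$. Then $\mathcal E_0$ consists of points, and $|\mathcal E_m|\le4q_m^2$ for $m\ge1$. So for each $m$ there are at most $4Q$ pairs $(u,E)$ with $u\in E\in\mathcal E_m$.

Add the following, in this order.

- For each mobile EV $i$, add new EVSEs $h_{i0},\dots,h_{iL}$ to its list. These are its *shelters*.
- For each $m$ and $E\in\mathcal E_m$, add a splitter $\Sigma_{m,E}$. Its targets are the shelters $h_{im}$ with $E_{im}=E$, with weights $v_i$.
- For each $m$ and $u\in Y_m$, add a splitter $\Sigma'_{m,u}$. Its targets are the entries of the $\Sigma_{m,E}$ with $E\ni u$, each with weight $H$.
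- For each $m$, add a long *chooser* EV of value $H$. It lists a new home EVSE and the entries of all $\Sigma'_{m,u}$.
- Add a top splitter whose targets are the choosers' homes, each with weight $H$.
- Add a long *trigger* EV of value $H-1$ that lists only the entry of the top splitter.

Over all splitters, both the number of targets and their total weight are $O(L^2N)$. So the station has $O(L^2N)$ EVSEs and total value $O(L^2N\ln N)$.

The *loss* of an assignment is the total value of its unserved EVs. Let $x^\circ$ keep residents and choosers at home, put each mobile EV $i$ on $h_{i0}$, and leave all splitters idle. It rejects only the trigger, so its loss is $H-1$.

**Every assignment serving the trigger has loss at least $H$.** Suppose one has a smaller loss. By property 3, every chooser's home is blocked. Each chooser $m$ is served, so it is on the entry of some $\Sigma'_{m,w_m}$. This defines a scenario $w$.

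By property 3 again, the entry of every $\Sigma_{m,E}$ with $E\ni w_m$ holds a long EV from outside. An active EV on a shelter occupies a target of one of these splitters and keeps the splitter's EVs off it. So the unserved splitter EVs are worth at least as much as the active EVs on shelters. The loss is then at least the value of the members of $\mathcal A(w)$ that are not on public EVSEs. By Step 1 this is at least $H$, a contradiction.

**Every public EVSE is worth double-booking.** Given $w$, serve the trigger and put each chooser $m$ on the entry of $\Sigma'_{m,w_m}$. Fire the top splitter, each $\Sigma'_{m,w_m}$, and each $\Sigma_{m,E}$ with $E\ni w_m$. Leave the other splitters idle. Every inactive mobile EV has a free shelter, and we place it there. On the public EVSEs, use the assignment of Step 1.

The loss is exactly $H$. Now add an unused long EV of level $L$ on $w$. This gives a profile $x^w$ that double-books only EVSE $w$, has loads at most 2, and satisfies

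$$v(x^w)=v(x^\circ)-1+K^{L-1}.\tag{6}$$

### Step 4: realizing the lists by energy requests

On each shelter whose period 1 is vacant under $x^\circ$, add a *filler* EV of value 0 that lists only that shelter. Make it long if the shelter is empty, and short in period 1 otherwise. Include the fillers in $x^\circ$.

Order all EVs by first period. Break ties by putting fillers first and the others in order of creation. This is the order of arrival. The construction gives the following property:

> (∗) If $i$ lists $j$, then under $x^\circ$ the first period of $i$ on $j$ is occupied by $i$ or by an EV that arrives before $i$.

For public EVSEs, that occupant is the resident. For shelters, it is the mobile EV or a filler. For splitter EVSEs and choosers' homes, the occupants were created before every other EV that lists the EVSE.

Replace each period by one *arrival slot* for each EV starting in it, in order of arrival, followed by one *core slot*. An EV stays from its arrival slot to the core slot of its last period. The same pairs of EVs overlap as before, and the $K$ core slots are peaks.

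Number the EVs $1,2,\dots$ in reverse order of arrival, and set $e_i=2^i$. In the arrival slot of $i$, give capacity $2^i$ to each EVSE that $i$ lists. All other capacities are zero. The other arrival slots in the stay of $i$ belong to EVs $l<i$, so on any EVSE they supply less than $2^i$ in total. If $x^\circ$ places $i$ on $j$, lower the capacity of $j$ in the arrival slot of $i$ until its total over that stay is exactly $2^i$.

Now $i$ can be charged on $j$ if and only if $i$ lists $j$. By (∗), $x^\circ$ consumes the entire capacity of the station.

Choose a constant price $\pi>0$ with $2\pi\sum_ie_i<1$, and add $2\pi e_i$ to each valuation. The former values were integers, and these additions total less than 1. Every filler now has positive value, even after its energy cost. So by Step 3, every optimum of (1) serves all EVs except the trigger. This forces $p^*=G$, so the lists are the prescribed ones. The same argument applies to the reduced problem, so the instance is regular.

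### Step 5: the deficit

Under any optimum $x^*$, the resident of $w$ is served, and its stay contains every slot that $x^w$ double-books. Apply Lemma 1(a) to $x^w$, with $R$ the occupied cells of $w$. By (6), and allowing for the changed valuations,

$$\sum_{r\in R}\beta_r\ge K^{L-1}-2-\gamma .$$

For the occupied cells of the non-public EVSEs, Lemma 1(a) with $x=x^*$ gives $\sum\beta_r\ge-\gamma$. Since $\gamma\le1$ and $L\ge4$,

$$\sum_{r\in\mathcal O}\beta_r\ge N(K^{L-1}-4)\ge\tfrac12NK^{L-1}.$$

Apply Lemma 1(b) to the empty assignment, with $R=\mathcal O$ and $a=1/3$. Using $V\ge N\ge9$, we get

$$D\ge\tfrac14NK^{L-1}-\tfrac92(V+1)\ge\tfrac14NK^{L-1}-5V .$$

It remains to choose $L$. We have $N\le(2K^L)^4\prod_{\ell=1}^L(2K^\ell)^2\le K^{L^2+7L+4}$. So there are at most $K^{(L+C_0)^2}$ EVSEs, for an absolute integer $C_0$. Take

$$L=\Big\lfloor\sqrt{\ln J/\ln K}\Big\rfloor-C_0,$$

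which is at least 4 when $J\ge K^C$ and $C$ is large. The station then has at most $J$ EVSEs. Moreover $K^{L-1}\ge\Phi/K^{C_0+2}$ and $V=O(L^2N\ln N)=O(N\ln^2J)$. Enlarging $C$ gives $D/V\ge\Phi/(K^C\ln^2J)-5$. ∎
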